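# Approximation Algorithms and the Value of Moment Information for Reliable Facility Location under Geographic Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic and distributionally robust facility location in the plane, with transportation costs comparable to Euclidean distances. One disaster from a finite list occurs, and facilities then fail independently with probabilities that depend on it. The level sets of these probabilities are *footprints* from a fixed semialgebraic family. Footprints are convex or, more generally, leave a sector of fixed angle free at every outside point.

For $N$ sites we give a randomized $O(\log\log N)$-approximation algorithm. For bounded ratios of setup costs, the factor drops to $2^{\alpha(N)^{O(1)}}$, where $\alpha$ is the inverse Ackermann function. For convex polygons with $k$ sides it is $O(k)$, which is optimal up to a constant unless P = NP. For one fixed family of convex footprints bounded by parabolic arcs, every constant factor is NP-hard to achieve.

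We also determine when moment information removes all conservativeness for random discs. If exactly the sites in a random disc fail, the exact moments of order at most four determine the distribution, while those of order at most three can lead to arbitrarily bad decisions. For footprints of VC dimension $d$, order $d+1$ suffices.

**Key words:** Reliable facility location, Spatially correlated disruptions, Distributionally robust optimization, Approximation algorithm, Hardness of approximation

## 1. Introduction

In uncapacitated facility location, a planner balances the cost of opening facilities against the cost of serving customers from them. When facilities can fail, the planner must also provide backups. The value of a backup depends on how failures are correlated. Two warehouses in the path of the same storm give little more protection than one.

Li et al. (2022) proposed a general distributionally robust model for this problem. Its ambiguity set is defined by bounds on the probabilities that given facilities are online while others are disrupted. They solve it exactly by cutting planes and prove that the separation problem is NP-hard. Their experiments, including one on typhoon records, show that a few cross moments can improve decisions considerably. Two questions remain. Can provably good designs be found efficiently under the correlations that disasters produce? How much correlation information is enough?

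Their model allows any subset of sites to fail, and it contains the hitting set problem even when the distribution is known. The disasters that motivate it are more structured, because a typhoon or an earthquake affects a region of simple shape. We answer both questions under this hypothesis. Throughout, the $N$ sites and the customers lie in the plane, and transportation costs are within a constant factor of Euclidean distances. We prove three results.

- **Approximation (Theorem 1).** Suppose that the level sets of the failure probabilities come from a fixed semialgebraic family that satisfies a sector condition. For any polyhedral ambiguity set over a finite list of such disasters, we find an $O(\log\log N)$-approximate design in expected polynomial time. The factor is $2^{\alpha(N)^{O(1)}}$ for bounded ratios of setup costs, and $O(k)$ for convex $k$-gons. It does not depend on the number of customers or disasters, on the penalties, or on how small the probabilities are.
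- **Hardness (Theorem 3).** Unless P = NP, the linear dependence on $k$ is necessary, and a fixed family of convex regions with parabolic boundaries admits no constant factor.
- **Information (Theorem 4).** Suppose that exactly the sites in a random footprint fail, and that the footprints have VC dimension $d$. Then the moment model of Li et al. (2022), with exact moments up to order $d+1$, coincides with the true stochastic problem and has polynomial-time separation. For discs, order four suffices and order three does not.

The main geometric observation is that the sites near a customer that escape a footprint split into a few simple sets. Any two such sets interleave only a bounded number of times along a quadtree ordering of the sites. We show that set systems with this property can be rounded almost without loss.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4, 5 and 6 present the algorithm, the hardness results and the moment theorem. Section 7 concludes, and Appendix A contains the proofs.

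## 2. Literature Review

### 2.1. On Reliable Facility Location

Snyder and Daskin (2005), Cui et al. (2010) and Aboolian et al. (2013) study independent failures. Shen et al. (2011) give a constant-factor approximation when these failures have equal probabilities. Li and Ouyang (2010) treat spatial correlation by continuum approximation. Lu et al. (2015) identify the worst distribution with given marginals, and Li et al. (2022) extend their model to general information. Regional failures, both deterministic and decaying with distance, are standard in work on communication networks (Neumayer et al. 2011, Agarwal et al. 2013).

To our knowledge, the best guarantee previously available for arbitrary distributions of regional disasters is logarithmic. It treats each pair of a customer and an explicit scenario as a client of nonmetric facility location (Hochbaum 1982).

### 2.2. On Geometric Hitting Sets

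Varadarajan (2010), Chan et al. (2012) and Bansal and Pruhs (2016) round weighted covering problems whose set systems have few small sets. We use the last of these results for polygons. For general footprints there are too many small sets, so we prove a rounding lemma that only needs a sparse collection of pairs. It draws on the double sampling of Haussler and Welzl (1987), the sampling argument of Clarkson and Shor (1989), and the use of sparse graphs by Pyrga and Ray (2008). Obtaining a doubly logarithmic factor from a balanced tree goes back to Aronov et al. (2010).

Set systems with bounded interleaving are called $(AB)^\ell$-free by Ackerman et al. (2020). Our hardness gadget is a weighted version of their hypergraph of large chromatic number. We combine it with the construction of Dinur et al. (2005). The general idea of turning a covering integrality gap into hardness appears in Kumar et al. (2011), under the Unique Games Conjecture.

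### 2.3. On Moment Information

Low-order moments identify distributions of small support (Kahle 2010) and identify mixtures of few subcubes within that class (Chen and Moitra 2019). Theorem 4(i) is a short application of the polynomial proof of the Sauer–Shelah lemma (Smolensky 1997). We claim novelty only for its consequences for the robust location model.

## 3. Model Formulation

The sites $J$ and the customers $I$ are rational points of the plane, with $N=|J|\ge4$. Site $j$ has setup cost $f_j>0$, and $\Delta=\max_jf_j/\min_jf_j$. Customer $i$ has demand $d_i\ge0$ and unit penalty $c_{i0}\ge0$. For a fixed constant $\kappa$, the unit transportation costs satisfy
$$\|i-j\|\le c_{ij}\le\kappa\|i-j\|.$$
All data are rational. We write $f(S)=\sum_{j\in S}f_j$, and similarly $x(S)$ for other vectors. Let $J_i(r)=\{j:c_{ij}\le r\}$, and let $B(o,r)$ be the closed disc with center $o$ and radius $r$. The *trace* of a set $K$ on $X$ is $K\cap X$.

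**Definition 1.** A *hazard family* is a family $\mathcal K=\{K_w:w\in\mathbb R^b\}$ of planar sets, called *footprints*, with two properties.

1. The relation $u\in K_w$ is a fixed Boolean combination of polynomial inequalities in $(u,w)$ with rational coefficients.
2. For some $\theta>0$, every point outside a footprint is the apex of a closed unbounded sector of angle $\theta$ that is disjoint from that footprint.

We always include $\emptyset$ and $\mathbb R^2$ among the footprints.

Convex sets satisfy the second property with $\theta=\pi/2$. Thus discs, ellipses, strips, convex $k$-gons and neighborhoods of segments form hazard families. The property also holds for connected sets that meet every horizontal and vertical line in an interval. An example is the neighborhood of a curved storm track that is monotone in both coordinates.

The input includes a finite set $Z$ of *events*, exactly one of which occurs. Given $z\in Z$, the sites fail independently with probabilities $\pi_j^z\in[0,1]$. We assume that
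$$\text{for all }z\in Z\text{ and }\tau\in[0,1),\qquad\{j:\pi^z_j>\tau\}=J\cap K\ \text{ for some }K\in\mathcal K.\tag{1}$$

Each customer uses the cheapest surviving open facility, or pays the penalty if that is cheaper. Put $\pi^z(T)=\prod_{j\in T}\pi^z_j$. The expected service cost of a design $S\subseteq J$ in event $z$ is
$$Q(S,z)=\sum_{i\in I}d_i\int_0^{c_{i0}}\pi^z\big(S\cap J_i(r)\big)\,dr .$$
Let $P$ be a nonempty polytope of distributions on $Z$, given by linear inequalities. The problem is
$$\mathrm{OPT}=\min_{S\subseteq J}\Big\{f(S)+\max_{p\in P}\sum_{z\in Z}p_zQ(S,z)\Big\}.\tag{2}$$

Three special cases connect (2) with the literature.

- **Scenario model.** Each $\pi^z$ is the indicator of a footprint, and $P$ is a single distribution.
- **General information model.** Let $Z$ consist of the indicators of all traces of footprints on $J$. These can be listed in polynomial time (see A.1). Each piece of information of Li et al. (2022) is a linear constraint on $p$. This gives their model with the support restricted to footprints.
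- **Distance decay model.** Each $\pi^z_j$ is a nonincreasing function of the distance from $j$ to an epicenter or a straight track. The function may depend on $z$ and may include a background failure rate. The test instances of Aboolian et al. (2013) have this form, with one fixed epicenter.

Assumption (1) excludes arbitrary site-specific failure probabilities. In general it also excludes simultaneous disasters.

## 4. The Cutting Plane and Rounding Algorithm

We use variables $x\in[0,1]^J$ and $y_{iz}(r)\in[0,1]$ for $0\le r\le c_{i0}$. Each $y_{iz}$ is a step function that changes only where $J_i(r)$ does, so there are polynomially many variables. A design $S$ corresponds to the point with $x=\mathbf 1_S$ and $y_{iz}(r)=\pi^z(S\cap J_i(r))$. Its cost is the value of the convex function
$$\Phi(x,y)=f\cdot x+\max_{p\in P}\sum_zp_z\sum_id_i\int_0^{c_{i0}}y_{iz}(r)\,dr.$$

The algorithm follows the round-or-cut scheme of Carr et al. (2000). It uses a threshold $\eta$ from Theorem 2 below.

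**Algorithm CR**

*Step 0.* Choose a trial value $V$ and start the ellipsoid method in the variables $(x,y)$.

*Step 1.* While the current point violates a variable bound or the constraint $\Phi\le V$, cut it off.

*Step 2.* Let $L=\{j:x_j>\eta\}$. Form inequality (4) for every customer, event and step of $r$. If one is violated, use it as a cut and return to Step 1.

*Step 3.* Open $L$. Apply Theorem 2 to $x$ with its entries on $L$ set to zero, and open the resulting sites too.

If the ellipsoid method reports infeasibility, the algorithm restarts with a larger $V$. To state the guarantee, let
$$\rho=\min\Big\{\log\log N,\ \ 2^{c\,\alpha(N)^c}\log\log(\Delta+4)\Big\},\tag{3}$$
where $c$ depends only on $\mathcal K$. Logarithms have base 2.

**Theorem 1.** *Fix a hazard family $\mathcal K$ and the constant $\kappa$. Under assumption (1), Algorithm CR runs in expected polynomial time and returns a design of cost $O(\rho)\,\mathrm{OPT}$ for (2). If every footprint is an intersection of at most $k$ half-planes, the cost is $O(k)\,\mathrm{OPT}$, with a hidden constant that depends only on $\kappa$.*

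Appendix A.3 derives this theorem from the two results that follow.

### 4.1. The Separation Step

Fix $x$, $i$, $z$ and $r$, and drop the superscript $z$. Let
$$R=\{j\in J_i(r)\setminus L:\pi_j<1\}.$$
For $\ell=1,\dots,\lfloor8x(R)\rfloor$, let $\tau_\ell$ be the least $\tau$ with $x(\{j\in R:\pi_j\le\tau\})\ge\ell/8$. Put $\Gamma=\prod_\ell\tau_\ell$, where an empty product is 1.

If $\Gamma=0$, no inequality is formed. Otherwise, for $j\in R$ let $\bar a_j=1$ if $\pi_j\le\Gamma$, and $\bar a_j=\log\pi_j/\log\Gamma$ if $\pi_j>\Gamma$. Compute rationals $a_j\in[\bar a_j,2\bar a_j]$ of polynomial size. With these coefficients held fixed, form the linear inequality
$$y_{iz}(r)\ \ge\ \pi\big(L\cap J_i(r)\big)\,\Gamma\,\Big(1-\sum_{j\in R}a_jx_j\Big).\tag{4}$$

**Proposition 1.** *Every design satisfies (4). If the point that generated (4) satisfies it, or if $\Gamma=0$, then at that point*
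$$\pi\big(L\cap J_i(r)\big)\,\Gamma\le2y_{iz}(r).$$

Appendix A.2 gives the proof.

### 4.2. The Rounding Step

The next theorem provides backups for all locations, radii and footprints at once.

**Theorem 2.** *For every hazard family there are constants $\eta\in(0,1)$ and $\gamma\ge1$ with the following property. Given $x\in[0,\eta]^J$, one can find in expected polynomial time a subset $S$ of the support of $x$ such that $f(S)=O(\rho)\,f\cdot x$ and*
$$\big|S\cap B(o,\gamma r)\setminus K\big|\ \ge\ \big\lfloor 8\,x\big(J\cap B(o,r)\setminus K\big)\big\rfloor\tag{5}$$
*for all $o\in\mathbb R^2$, $r>0$ and $K\in\mathcal K$. For intersections of at most $k$ half-planes, one can take $\eta=1/(32k)$, an absolute constant $\gamma$, and $f(S)=O(k)\,f\cdot x$.*

Appendix A.1 gives the proof.

## 5. Hardness of Approximation

The slowly growing factor (3) might look like an artifact of rounding. Part (iii) below shows that some growth is unavoidable for any efficient algorithm.

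**Theorem 3.** *Consider (2) with $\kappa=2$, one customer, a known distribution, and events that are indicators of footprints.*

*(i) For intersections of $k\ge3$ half-planes, approximation within $k-1-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*(ii) For convex polygons with any number of sides, approximation within $c_0\log N$ is NP-hard for some $c_0>0$.*

*(iii) There is one hazard family of convex sets, bounded by parabolic arcs, for which approximation within any constant is NP-hard.*

Parts (i) and (ii) are direct reductions. Part (iii) needs a new construction, because the complexity of the footprints must stay fixed while the gap grows. See Appendix A.4.

## 6. The Value of Moment Information

We now return to the moment model of Li et al. (2022), in which the planner places no restriction on the support. Let $\xi_j=1$ if site $j$ is online and $\xi_j=0$ otherwise. For a true distribution $p^*$ on $\{0,1\}^J$, let $P_m$ consist of all distributions on $\{0,1\}^J$ that agree with $p^*$ on $\mathbb E\prod_{j\in T}\xi_j$ whenever $|T|\le m$. The *moment model of order $m$* minimizes the setup cost plus the worst expected service cost over $P_m$.

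Every hazard family has finite VC dimension, and discs have VC dimension three.

**Theorem 4.** *Suppose that under $p^*$ the set of failed sites is always the trace of a footprint from a fixed hazard family of VC dimension $d$.*

*(i) $P_{d+1}=\{p^*\}$, and $p^*$ can be computed from the exact rational moments in polynomial time. Hence the moment model of order $d+1$ is the true stochastic problem, its worst-case cost can be evaluated in polynomial time, and Theorem 1 applies to it.*

*(ii) For discs, order four cannot be replaced by order three. There are instances with five sites in which every optimal design of the order-three model has true cost exceeding the true optimum by an arbitrarily large factor.*

The proof is in Appendix A.5. One consequence concerns practice. If the moments are the empirical moments of recorded footprints, the model of order $d+1$ is exactly the sample average model, so it no longer hedges against unobserved disasters.

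## 7. Conclusions

For planar instances that satisfy (1), the shape of disasters governs how well reliable facility location can be approximated. The best factor is $\Theta(k)$ for convex $k$-gons, unless P = NP. It is $O(\log\log N)$ for every fixed hazard family, and it cannot always be constant. When exactly the sites in a footprint fail, exact moments of a fixed order remove all ambiguity.

We have not determined the exact growth rate for curved footprints, or whether discs alone admit a constant factor. Simultaneous disasters will need other methods. Two half-planes can leave only a line of survivors, and $\varepsilon$-nets for lines can require $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points (Hoshen and Samotij 2026). Our constants are large, and we make no claim about computational performance.

## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 2

Consider a hypergraph on at most $N$ linearly ordered vertices. An *alternation* of edges $E,E'$ is an increasing sequence of vertices that lie alternately in $E\setminus E'$ and $E'\setminus E$. The hypergraph has *alternation at most $s$* if no such sequence has more than $s$ terms. Its VC dimension is then at most $s$. A *fractional hitting set* is a vector $x\ge0$ with $x(E)\ge1$ for every edge $E$.

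We first prove three lemmas.

**Lemma 1.** *Let a hypergraph have VC dimension at most $s$, where $s\ge1$. Let $S$ contain each vertex $v$ independently with probability $q_v$. Then*
$$\mathbb E\max\{q(E):E\cap S=\emptyset\}\le s\log\Big(2+2\sum_vq_v\Big),$$
*where an empty maximum is zero.*

*Proof.* Let $S'$ be an independent copy of $S$, and let $Y=\max\{|E\cap S'|:E\cap S=\emptyset\}$. Conditioning on $S$ shows that the left side is at most $\mathbb EY$.

Now condition on $W=S\cup S'$. The vertices of $W$ lie outside $S$ independently, each with probability at most $1/2$. Moreover,
$$2^Y\le1+\sum_T2^{|T|}\,\mathbf 1[T\cap S=\emptyset],$$
where $T$ ranges over the traces of edges on $W$. By the Sauer–Shelah lemma there are at most $(|W|+1)^s$ traces. Hence $\mathbb E[2^Y\mid W]\le(|W|+2)^s$. Apply Jensen's inequality twice and use $\mathbb E|W|\le2\sum_vq_v$. ∎

Call a hypergraph with vertex costs $f$ *$(t,\varphi)$-sparse*, where $t\ge2$ and $\varphi\ge1$, if every vertex set $X$ has a set $D(X)$ of ordered pairs of distinct vertices of $X$ such that

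- every edge with at least $t$ vertices in $X$ contains both vertices of some pair, and
- $\sum_{(u,v)\in D(X)}f_u\le\varphi f(X)$.

The sets $D(X)$ are used only in the analysis.

**Lemma 2.** *Let a $(t,\varphi)$-sparse hypergraph have VC dimension at most $s$. For any explicit list of its nonempty edges, one can find in expected polynomial time a hitting set whose cost is $O(st^2\log(st\varphi))$ times the least cost of a fractional hitting set.*

*Proof.* Choose $C=O(st^2\log(st\varphi))$ with $C\ge64st^2\log(2+C\varphi)$. The algorithm works in rounds. In each round it computes a cheapest fractional hitting set $x$ for the edges not yet hit. It then adds a set $S$ that contains each $v$ independently with probability $\min\{1,Cx_v\}$. We show that the optimal fractional cost halves in expectation.

Let $V_0=\{v:0<Cx_v<1\}$. All sums below are restricted to $V_0$. A remaining edge that is missed by $S$ must have $x(E\cap V_0)\ge1$.

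Let $X$ be an auxiliary sample containing each $v\in V_0$ independently with probability $4tx_v$. Define
$$w_{uv}=\Pr[(u,v)\in D(X)\mid u,v\in X],\qquad m_u=\sum_vw_{uv}x_v ,$$
with $w_{uu}=0$. If $x(E\cap V_0)\ge1$, Chebyshev's inequality gives $|E\cap X|\ge t$ with probability at least $1/2$. Taking expectations in the two sparsity conditions therefore gives
$$\sum_{u,v\in E}x_ux_vw_{uv}\ge\frac1{32t^2},\qquad\sum_uf_ux_um_u\le\frac{\varphi}{4t}\,f\cdot x.\tag{6}$$

Let $b_u$ be the maximum of $\sum_{v\in E}w_{uv}x_v$ over edges $E$ missed by $S$. Set $x'_u=32t^2x_ub_u$ on $V_0$ and $x'_u=0$ elsewhere. By the first inequality in (6), $x'$ is a fractional hitting set for the edges that remain after this round.

Fix $u$, and thin $S\cap V_0$ by retaining each $v$ independently with probability $w_{uv}$. An edge missed by $S$ is also missed by the thinned set. Lemma 1 with $q_v=Cw_{uv}x_v$ gives
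$$C\,\mathbb Eb_u\le s\log(2+2Cm_u).$$
Put $m_u=0$ outside $V_0$. Jensen's inequality with weights $f_ux_u/(f\cdot x)$, together with the second inequality in (6), yields
$$\mathbb E[f\cdot x']\le\frac{32st^2}{C}\log(2+C\varphi)\,f\cdot x\le\tfrac12f\cdot x .$$

The expected total cost is thus at most $2C$ times the initial fractional optimum. Each remaining edge is hit in each round with probability at least $1-1/e$, so the expected number of rounds is logarithmic in the number of edges. Repeat the whole procedure until its cost is at most $4C$ times the fractional optimum. By Markov's inequality, at most two attempts are needed in expectation. ∎

**Lemma 3.** *Fix $s\ge1$. Let a hypergraph have alternation at most $s$ and be closed under intersecting edges with intervals of the order. Let its vertex costs have ratio at most $\Delta$. Then it is*

*(a) $(2^{s+1},\,O(\log^{s+1}N))$-sparse, and*

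*(b) $(t,\ t^2+O(\log^{s+1}(\Delta+2)))$-sparse for some $t=2^{O(\alpha(N)^s)}$.*

*Proof.* Fix a nonempty vertex set $X$. By the closure assumption, the first $t$ vertices that an edge has in $X$ form the trace of an edge. Any two such traces have alternation at most $s$.

(a) Put $t_1=2^{s+1}$. Build a balanced binary tree whose leaves are the vertices of $X$ in order. Let $T$ be a trace of size $t_1$. Descend from the root, always entering a child that holds at least half of the remaining vertices of $T$. The descent ends at some $u\in T$. In at least $s+1$ steps, the child not entered meets $T$. Define the *type* of $T$ to be $u$ together with the depths of the first $s+1$ such steps.

For each type that occurs, choose one trace $T_0$ of that type, and put $(u,v)$ into $D(X)$ for all $v\in T_0\setminus\{u\}$. Each $u$ is the first entry of at most $t_1\lceil\log|X|\rceil^{s+1}$ pairs, which gives the cost bound.

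Let $T$ have the same type as $T_0$. Both meet the same $s+1$ disjoint intervals, none of which contains $u$. If $T\cap T_0=\{u\}$, choosing vertices from these intervals alternately in $T$ and $T_0$ gives an alternation of length $s+1$. This is impossible, so $T$ contains a pair of $D(X)$.

(b) Let $\lambda(b)$ be the greatest length of a word over $b$ letters with no equal adjacent letters and no alternating two-letter subsequence of length $s+3$. Agarwal et al. (1989) prove bounds that imply $\lambda(b)\le b\,2^{O(\alpha(b)^s)}$. Choose an integer $t_2=2^{O(\alpha(N)^s)}$ with $\lambda(b)\le(t_2-1)b$ for all $b\le N$, and put $t=t_1t_2$.

Cut $X$ into $b=\lceil|X|/\lceil\Delta\rceil\rceil$ consecutive blocks of size at most $\lceil\Delta\rceil$. Apply the construction of (a) within each block. This handles every trace of size $t$ that meets fewer than $t_2$ blocks, at cost $O(\log^{s+1}(\Delta+2))f(X)$.

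Among the traces of size $t$ that meet at least $t_2$ blocks, choose a maximal family in which any two share at most one vertex. Add all pairs inside its members to $D(X)$. By maximality, every such trace now contains a pair.

We claim that the family has fewer than $b$ members. The count is of the kind used by Nivasch (2010). Suppose that there are $b$ members, and treat them as letters. Scan $X$ in order, writing down a member whenever it is met for the first time in the current block. The resulting word has length at least $t_2b$. Equal letters are adjacent only across block boundaries, so deleting at most $b-1$ letters removes all such repetitions.

Take an alternating subsequence of two members. At most two of its letters come from their common vertex, and if there are two they are adjacent. Deleting two adjacent letters that include these leaves an alternation of the two traces. The subsequence therefore has length at most $s+2$. It follows that $\lambda(b)>(t_2-1)b$, a contradiction.

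Thus we added at most $t^2(b-1)\le t^2|X|/\Delta$ pairs. Their cost is at most $t^2f(X)$. ∎

Lemmas 2 and 3 show that, for fixed $s$, any list of edges of such a hypergraph can be hit at $O(\rho)$ times the fractional cost. We now supply the geometry.

We use two standard facts about semialgebraic sets (Basu et al. 2006). First, quantifiers can be eliminated. In particular, the members of a fixed semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. Second, the realizable sign vectors of $O(N)$ rational polynomials of fixed degree in a fixed number of variables can be listed in polynomial time.

*Proof of Theorem 2.* Discard the sites with $x_j=0$.

*Splitting by direction.* Cover the plane by a fixed number $m$ of closed convex cones $C_1,\dots,C_m$. Each is spanned by two independent rational vectors and has angle at most $\theta/2$. Put
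$$U_a(K)=\{u:(u+C_a)\cap K=\emptyset\}.$$
The sector condition gives $\mathbb R^2\setminus K=\bigcup_aU_a(K)$. Also $U_a(K)+C_a\subseteq U_a(K)$. By the two facts above, the traces of the sets $U_a(K)$ on $J$ can be listed in polynomial time.

*Ordering the sites.* Fix $a$. Choose rational affine coordinates in which $C_a$ is the northwest quadrant and the sites lie in $[0,1)^2$. A *cell* is a half-open dyadic square in these coordinates. Order the sites by recursively visiting subcells in the order southwest, northwest, southeast, northeast. Order coincident sites arbitrarily. The sites of each cell form an interval. Moreover, $u$ precedes $v$ whenever both coordinates of $u$ are smaller than those of $v$.

*Bounding alternation.* Let $U=U_a(K)$ and $U'=U_a(K')$. If $u\in U\setminus U'$ and $v\in U'\setminus U$, neither point is weakly northwest of the other. So one is smaller in both coordinates. Consequently, the abscissae increase strictly along every alternation.

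On a vertical line, $U$ and $U'$ are upward closed and hence nested. The projections of $U\setminus U'$ and $U'\setminus U$ onto the horizontal axis are therefore disjoint. Each has at most $s_0$ components, where $s_0$ depends only on $\mathcal K$ and the cones. An alternation visits each component at most once, so it has at most $2s_0$ terms.

Let $H_a$ consist of all intersections of a trace of some $U_a(K)$ with an interval of sites. For two such edges, an alternation has at most $2s_0$ terms in the intersection of the two intervals, and at most one on each side of it. If the intervals are disjoint, it has at most two terms. Hence Lemma 3 applies to $H_a$ with $s=2s_0+2$.

*Rounding.* Put $\eta=1/(64m)$. The vector $x/\eta$ fractionally hits all edges of $H_a$ with $x(E)\ge\eta$. Hit these edges for every $a$, and let $S$ be the union of the hitting sets. Then $f(S)=O(\rho)f\cdot x$.

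Since $x_j\le\eta$, a greedy scan splits any edge $E$ into consecutive pieces of mass in $[\eta,2\eta)$ and a remainder of mass below $\eta$. Each piece is itself an edge and is hit. Therefore
$$|S\cap E|\ge\lfloor x(E)/(2\eta)\rfloor.\tag{7}$$

In each coordinate system, $B(o,r)$ is covered by at most four cells that lie inside $B(o,\gamma r)$, for a constant $\gamma$. Thus $J\cap B(o,r)\setminus K$ is covered by at most $4m$ edges, each contained in $B(o,\gamma r)\setminus K$. Applying (7) to the heaviest one gives (5).

*Polygons.* Here the complement of $K$ is a union of at most $k$ half-planes. Each half-plane is closed under adding one of the four coordinate quadrants. For each quadrant, order the sites as above. Take as edges the traces of the sets $W\cap U$, where $W$ is a cell and $U$ is a half-plane closed under that quadrant.

This hypergraph has alternation at most three. Disjoint cells give at most two terms, so suppose that $W'\subseteq W$. The differences $U\setminus U'$ and $U'\setminus U$ are convex, so their projections are intervals. An alternation therefore has at most two terms inside $W'$. It has at most one term from $W'\cap U'$, and so at most three in total.

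We now use three published results.

- A hypergraph of alternation at most three is realized by points and pseudo-discs (Ackerman et al. 2020, Theorem 7).
- Pseudo-discs have $O(|X|h^2)$ traces of size at most $h$ on any point set $X$ (Buzaglo et al. 2013).
- Under this bound, suppose that $y\in[0,1]^J$ gives every edge mass at least its integer demand. Then a set meeting all the demands can be found in randomized polynomial time at expected cost $O(f\cdot y)$ (Bansal and Pruhs 2016).

Apply the last result to each of the four hypergraphs, with $y=32kx$ and demands $\lfloor y(E)\rfloor$. Repeat if necessary until the total cost is $O(k)f\cdot x$. The set $J\cap B(o,r)\setminus K$ is covered by at most $4k$ edges inside $B(o,\gamma r)\setminus K$, and the heaviest again gives (5). ∎

### A.2. Proof of Proposition 1

*Proof.* Every design $S$ satisfies
$$\pi(S\cap J_i(r))\ge\pi(L\cap J_i(r))\,\pi(S\cap R).$$
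If $\sum_{j\in S\cap R}a_j\ge1$, the right side of (4) is nonpositive. Otherwise $\pi_j=\Gamma^{\bar a_j}$ for every $j\in S\cap R$, and these exponents sum to less than one. Then $\pi(S\cap R)\ge\Gamma$. In both cases (4) holds.

For the second claim we may assume $\Gamma>0$. It suffices to show that $\sum_{j\in R}\bar a_jx_j\le1/4$. This is immediate if $x(R)<1/8$.

Otherwise $\Gamma<1$. Lay out the sites of $R$ along $[0,x(R)]$ in nondecreasing order of $\pi_j$, giving site $j$ length $x_j$. The first stretch of length $1/8$ contributes at most $1/8$ to the sum. For $\ell\ge1$, the sites on the stretch $(\ell/8,(\ell+1)/8]$ have $\pi_j\ge\tau_\ell$. That stretch contributes at most $\log\tau_\ell/(8\log\Gamma)$. These contributions sum to $1/8$. ∎

### A.3. Proof of Theorem 1

*Proof.* Suppose that Step 3 is reached at $(x,y)$. Let $S'$ be the set given by Theorem 2, and let $S=L\cup S'$. The sets $L$ and $S'$ are disjoint.

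Fix $i$, $z$ and $r>0$, and use the notation of Section 4.1. By (1), the set $\{j:\pi_j>\tau_\ell\}$ is the trace of a footprint $K$. The sites of $R$ outside $K$ lie in $B(i,r)$ and have mass at least $\ell/8$. By (5), the set $S'\cap J_i(\kappa\gamma r)$ contains at least $\ell$ sites with $\pi_j\le\tau_\ell$.

This holds for every $\ell$, so $\pi(S'\cap J_i(\kappa\gamma r))\le\Gamma$. Proposition 1 gives
$$\pi^z\big(S\cap J_i(\kappa\gamma r)\big)\le2y_{iz}(r).$$
Changing variables in the integral, we obtain for every event $z$
$$Q(S,z)\le2\kappa\gamma\sum_id_i\int_0^{c_{i0}}y_{iz}(r)\,dr .$$
Also $f(S)\le f\cdot x/\eta+f(S')$. Hence $S$ costs $O(\rho)\Phi(x,y)\le O(\rho)V$. For polygons it costs $O(k)V$.

It remains to show that Step 3 is reached whenever $V\ge\mathrm{OPT}$. Let $\mathcal P_V$ be the convex hull of the points of all designs of cost at most $V$. Its vertices have polynomial encoding length. The constraint $\Phi\le V$ is separated by solving a linear program over $P$. All cuts in Steps 1 and 2 have polynomial size and are valid for $\mathcal P_V$.

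The ellipsoid method decides whether such a polytope is empty with polynomially many calls to a separation oracle (Grötschel et al. 1993, Chapter 6). If Step 3 is never reached, every call returns a valid cut, and the method correctly concludes that $\mathcal P_V$ is empty. Thus $V<\mathrm{OPT}$ in that case.

A nonzero optimum lies between $2^{-h}$ and $2^h$ for some $h$ polynomial in the input size. Try $V=0$ and then the powers of two in this range, in increasing order. The first successful value is at most $2\,\mathrm{OPT}$. ∎

### A.4. Proof of Theorem 3

Take a weighted hitting set instance whose vertices are placed in the plane so that every edge is the set of sites outside some footprint. Use one event per edge and the uniform distribution. Give a single customer a demand so small that transportation costs are negligible compared with $\min_jf_j$. Make the penalty so large that missing an edge is prohibitive. Then (2) is this hitting set problem, up to an arbitrarily small relative error.

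Among sites in strictly convex position, any one site can be cut off by a half-plane. So any edge of size $k$ is the set of sites outside an intersection of $k$ half-planes. Part (i) follows because vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\varepsilon$ (Dinur et al. 2005). Part (ii) follows from the logarithmic NP-hardness of hitting set (Raz and Safra 1997).

Part (iii) uses two lemmas.

**Lemma 4.** *For every $t\ge2$ there is a $t$-uniform hypergraph $G$, with positive rational vertex weights of total one, that has the following properties.*

*(a) Every hitting set has weight at least $1/2$.*

*(b) The vertices can be placed at rational points with distinct abscissae so that each edge $E$ has a closed interval $I_E$ and a polynomial $g_E$ of degree at most two, both rational. The vertices of $E$ have abscissae in $I_E$ and lie strictly above $g_E$. All other vertices with abscissae in $I_E$ lie strictly below $g_E$.*

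*Proof.* We use the recursion of Ackerman et al. (2020, Section 3). Let $G_0$ be one vertex with no edges. The hypergraph $G_n$ is built on a forest with $t$ levels. Its first level is a copy of $G_{n-1}$, and the children of each vertex above the last level form a new copy of $G_{n-1}$. Its edges are the edges of all these copies and all descending paths with $t$ vertices. The weight of a vertex is $1/t$ times the product of the $G_{n-1}$-weights along the path ending at it.

(a) Let $h_n$ be the least weight of a hitting set of $G_n$. Put $h=h_{n-1}$, and let $S$ hit $G_n$. Draw a descending path $v_1,\dots,v_t$, choosing each vertex according to its $G_{n-1}$-weight. Let $\sigma_\ell$ be the $G_{n-1}$-weight of $S$ in the copy that contains $v_\ell$. Then $\sigma_\ell\ge h$, and $S$ has weight $\frac1t\sum_\ell\mathbb E\sigma_\ell$.

Let $e_\ell$ be the probability that $v_1,\dots,v_\ell$ all avoid $S$. Then $e_0=1$, $e_t=0$, and
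$$e_\ell\ge(1-h)e_{\ell-1}-\mathbb E(\sigma_\ell-h).$$
Hence $\sum_\ell\mathbb E(\sigma_\ell-h)\ge(1-h)^t$, so $h_n\ge h+(1-h)^t/t$. While $h<1/2$, each step adds at least $2^{-t}/t$. Some $G_n$ therefore satisfies (a).

(b) Assume that $G_{n-1}$ has a drawing as required. We draw $G_n$ by attaching one copy at a time, starting from a dummy root with polynomial zero. We keep valid representations of the edges of all copies drawn so far. For each current leaf $v$ we also keep a polynomial $g_v$ of degree at most two with two properties:

- the vertices on the path to $v$ are strictly above $g_v$, and all other drawn vertices are strictly below it;
- at some abscissa, $g_v$ is strictly smaller than every other polynomial in use.

To attach a copy at $v$, choose a short closed interval that contains no earlier abscissa and on which $g_v$ is strictly smallest. By an affine change of abscissa, fit the drawing of $G_{n-1}$ and its intervals into this interval. Let $(x_k,y_k)$ and $g_E$ be the resulting points and polynomials. Choose $\delta>0$ smaller than every squared gap between the $x_k$.

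For a small rational $\varepsilon>0$, place child $k$ at $(x_k,\,g_v(x_k)+\varepsilon^2y_k)$. Represent the edges of the new copy by $g_v+\varepsilon^2g_E$. Discard $g_v$, and give child $k$ the polynomial
$$g_k(x)=g_v(x)+\varepsilon\big((x-x_k)^2-\delta\big).$$

For small $\varepsilon$, the following statements hold.

- Each earlier vertex is on the same side of $g_k$ as of $g_v$.
- Child $k$ is strictly above $g_k$, and its siblings are strictly below it.
- The new vertices are strictly below every earlier polynomial still in use.
- The new edges are represented correctly, since their intervals contain no earlier abscissa.
- The polynomial $g_k$ is strictly smallest at $x_k$. Every other leaf keeps its witnessing abscissa, since all new polynomials tend to $g_v$ as $\varepsilon\to0$.

Thus the invariants persist. At the end, the polynomials of the leaves represent the path edges, with an interval that contains all abscissae. ∎

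The second lemma records the construction, completeness and soundness from the proof of the main theorem of Dinur et al. (2005), for uniformity three.

**Lemma 5** (Dinur et al. 2005). *Fix a sufficiently small rational $\varepsilon>0$ and put $q=1/2-\varepsilon$. A 3SAT formula can be transformed in polynomial time into a hypergraph, with hyperedges of size at most three, of the following form. There are blocks $\beta$ with positive rational weights $\omega_\beta$ summing to one. Block $\beta$ has a label set $R_\beta$ whose size is bounded in terms of $\varepsilon$. The vertices are the pairs $(\beta,U)$ with $U\subseteq R_\beta$, and they have weights $\omega_\beta q^{|U|}(1-q)^{|R_\beta\setminus U|}$.*

- *If the formula is satisfiable, there are labels $a_\beta\in R_\beta$ such that $\{(\beta,U):a_\beta\in U\}$ contains no hyperedge.*
- *Otherwise, every vertex set of weight at least $\varepsilon$ contains a hyperedge.*

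*Proof of Theorem 3(iii).* Fix $t$, and let $G$ from Lemma 4 have $m$ edges. Choose a rational $\sigma\in(0,1)$ with $(1-\sigma)^t=q=1/2-\varepsilon$, where $0<\varepsilon<1/(8m)$ is small enough for Lemma 5. Since $q>1/e$, we have $\sigma<1/t$.

*The instance.* For each block $\beta$ and each tuple $T=(T_a)_{a\in R_\beta}$ of vertex sets of $G$, create a copy of $G$. Give this copy mass $\omega_\beta\Pr(T)$. Here $\Pr(T)$ is the probability of the tuple when every vertex enters every $T_a$ independently with probability $\sigma$. The masses sum to one. The cost of a vertex is its weight in $G$ times the mass of its copy.

Give edge $E$ of this copy the *name*
$$\big(\beta,\ \{a:T_a\cap E=\emptyset\}\big).$$
For a fixed edge $E$ of $G$ and a copy drawn according to mass, the name is distributed according to the vertex weights of Lemma 5.

For every hyperedge of Lemma 5, and every choice of one edge bearing each of its vertices as a name, require that the union of the chosen edges be hit. For fixed $t$, this instance has polynomial size.

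*Completeness.* If the formula is satisfiable, choose $T_{a_\beta}$ in each copy. The total cost is $\sigma<1/t$. Every hyperedge has a vertex $(\beta,U)$ with $a_\beta\notin U$, and every edge with that name is hit. So all the requirements hold.

*Soundness.* Suppose that the formula is unsatisfiable, and take a feasible set. The names of the edges that it misses contain no hyperedge, so they have total weight below $\varepsilon$. For each edge $E$ of $G$, the copies in which $E$ is missed therefore have total mass below $\varepsilon$. Hence all edges are hit in copies of total mass at least $1-m\varepsilon>7/8$. By Lemma 4(a), the cost is at least $7/16$. The gap between the two cases is at least $7t/16$.

*The footprints.* Draw the copies side by side by horizontal translation, keeping the intervals of each copy away from the sites of the others. Choose $M$ so large that, for every edge $E$, the graph of
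$$\tilde g_E(x)=g_E(x)+M\operatorname{dist}(x,I_E)^2$$
lies above all sites with abscissae outside $I_E$. Then $E$ is exactly the set of sites above $\tilde g_E$.

Each $\tilde g_E$ is continuously differentiable and has three quadratic pieces. For large $M'$, all the functions $\tilde g_E(x)-M'x^2$ are concave. Move each site $(x,y)$ to $(x,y-M'x^2)$. All numbers can be chosen of polynomial size.

Each required union is now the set of sites outside an intersection of at most three regions, each lying below a concave function with three quadratic pieces. These intersections are convex and form one hazard family, which does not depend on $t$. Since $t$ is arbitrary, no constant factor is achievable unless P = NP. ∎

### A.5. Proof of Theorem 4

*Proof.* (i) The moments of order at most $d+1$ determine the joint distribution on every set $T$ of $d+1$ sites. The footprints do not shatter $T$, so some pattern $\sigma^T\in\{0,1\}^T$ has probability zero. Fix one such pattern for each $T$, and let $\Omega$ be the set of vectors that avoid all of them. Every member of $P_{d+1}$ is supported on $\Omega$.

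On $\Omega$ we have
$$\prod_{j\in T}\big(\xi_j-1+\sigma^T_j\big)=0 .$$
This identity expresses $\prod_{j\in T}\xi_j$ through monomials of lower degree. Repeated substitution shows that every function on $\Omega$ is a multilinear polynomial of degree at most $d$. Hence $|\Omega|\le(N+1)^d$, and the moment equations have exactly one solution supported on $\Omega$. That solution is $p^*$.

The same size bound holds for the vectors on the first $\ell$ sites that avoid the chosen patterns within those sites. We can therefore list $\Omega$ in polynomial time by adding one coordinate at a time. Solving the moment equations then gives $p^*$. Its support is a list of events that satisfies (1), and the remaining claims follow.

(ii) Place four sites of cost one at the corners of a unit square. Each of the eight subsets of odd size is the trace of a disc. Fix such discs, and let $p^*$ choose one uniformly. Place a fifth site of cost $M$ outside all eight discs. Put one customer at the center of the square, with unit demand and penalty $16M$.

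Under $p^*$ some corner always survives. Opening the four corners therefore costs at most $4+\kappa$.

Now let a uniformly random even subset of the corners fail, while the fifth site survives. Under both distributions, any three corners fail independently with probability $1/2$. So this second distribution belongs to $P_3$. Under it, all four corners fail with probability $1/8$.

Every design without the fifth site thus has worst-case cost at least $2M$. Opening only the fifth site costs $M+O(1)$. For large $M$, every optimal design of the order-three model opens that site, and its true cost is at least $M/(4+\kappa)$ times the true optimum. ∎

## References

Aboolian R, Cui T, Shen ZJM (2013) An efficient approach for solving reliable facility location models. *INFORMS Journal on Computing* 25(4):720–729.

Ackerman E, Keszegh B, Pálvölgyi D (2020) Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs. *SIAM Journal on Discrete Mathematics* 34(4). Numbering follows arXiv:1902.08468.

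Agarwal PK, Efrat A, Ganjugunte SK, Hay D, Sankararaman S, Zussman G (2013) The resilience of WDM networks to probabilistic geographical failures. *IEEE/ACM Transactions on Networking* 21(5):1525–1538.

Agarwal PK, Sharir M, Shor P (1989) Sharp upper and lower bounds on the length of general Davenport–Schinzel sequences. *Journal of Combinatorial Theory A* 52(2):228–274.

Aronov B, Ezra E, Sharir M (2010) Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM Journal on Computing* 39(7):3248–3282.

Bansal N, Pruhs K (2016) Weighted geometric set multi-cover via quasi-uniform sampling. *Journal of Computational Geometry* 7(1):221–236.

Basu S, Pollack R, Roy MF (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer).

Buzaglo S, Pinchasi R, Rote G (2013) Topological hypergraphs. *Thirty Essays on Geometric Graph Theory*, 71–81 (Springer).

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA*.

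Chan TM, Grant E, Könemann J, Sharpe M (2012) Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proceedings of SODA*.

Chen S, Moitra A (2019) Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *Proceedings of STOC*.

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4:387–421.

Cui T, Ouyang Y, Shen ZJM (2010) Reliable facility location design under the risk of disruptions. *Operations Research* 58(4):998–1011.

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34(5):1129–1146.

Grötschel M, Lovász L, Schrijver A (1993) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete & Computational Geometry* 2:127–151.

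Hochbaum DS (1982) Heuristics for the fixed cost median problem. *Mathematical Programming* 22:148–162.

Hoshen I, Samotij W (2026) Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457.

Kahle T (2010) Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie* 51(1):45–56.

Kumar A, Manokaran R, Tulsiani M, Vishnoi NK (2011) On LP-based approximability for strict CSPs. *Proceedings of SODA*.

Li X, Ouyang Y (2010) A continuum approximation approach to reliable facility location design under correlated probabilistic disruptions. *Transportation Research Part B* 44(4):535–548.

Li Y, Li X, Shu J, Song M, Zhang K (2022) A general model and efficient algorithms for reliable facility location problem under uncertain disruptions. *INFORMS Journal on Computing* 34(1):407–426.

Lu M, Ran L, Shen ZJM (2015) Reliable facility location design under uncertain correlated disruptions. *Manufacturing & Service Operations Management* 17(4):445–455.

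Neumayer S, Zussman G, Cohen R, Modiano E (2011) Assessing the vulnerability of the fiber infrastructure to disasters. *IEEE/ACM Transactions on Networking* 19(6):1610–1623.

Nivasch G (2010) Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM* 57(3).

Pyrga E, Ray S (2008) New existence proofs for ε-nets. *Proceedings of SoCG*.

Raz R, Safra S (1997) A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of STOC*.

Shen ZJM, Zhan RL, Zhang J (2011) The reliable facility location problem: Formulations, heuristics, and approximation algorithms. *INFORMS Journal on Computing* 23(3):470–482.

Smolensky R (1997) Well-known bound for the VC-dimension made easy. *Computational Complexity* 6:299–300.

Snyder LV, Daskin MS (2005) Reliability models for facility location: The expected failure cost case. *Transportation Science* 39(3):400–416.

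Varadarajan K (2010) Weighted geometric set cover via quasi-uniform sampling. *Proceedings of STOC*.
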